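# Manifold Regression Is Additive: Minimax Estimation in Polynomial Time with Arbitrary Noisy Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold methods learn at a rate set by the intrinsic dimension $d$, provided that all input variables lie on the manifold. This paper considers the case where only an unknown set of $s$ out of $p$ variables does so, and the others are arbitrary. Searching for the right variable mask costs about $s\log(ep/s)$ labels and $\binom ps$ time. We show that the search can be avoided. On a manifold of bounded reach and size, every Hölder function is exactly an additive model with interactions of bounded order in the original variables. Neither the order nor the total norm of the components depends on $s$. We then construct an additive estimator that runs in polynomial time and whose mean absolute error from $l$ labels is
$$O\Big(l^{-\alpha/(2\alpha+d)}+\sqrt{(\log p)/l}\Big)$$
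for smoothness $\alpha\le1$ and every $s\le p$. This rate is minimax optimal up to a constant, even with unlimited unlabeled data. The interaction order and the exponent of the running time are logarithmic in the covering number of the manifold. This is optimal for the order, and for the running time of statistical query algorithms. The rate fails if the bound on the reach is dropped.

## 1. Introduction

Manifold regularization assumes that the inputs lie on a low-dimensional manifold, along which the response varies smoothly (Belkin et al., 2006). Its similarity graph uses all input variables, so one noisy variable of large variance can destroy it. Zhang et al. (2026) address this with S²MAM, which learns a random variable mask together with a sparse additive predictor. Their guarantees concern stationarity of the mask updates and the risk of the unmasked model. The risk bound is linear in $p$ and assumes that the target is additive. The problem behind their work therefore remains:

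> *Can an efficient learner predict as well as if the noisy variables had been removed, without any model for those variables? Can its predictor be additive?*

There are three difficulties. 1) Manifold data are redundant, so the number $s$ of informative variables may be comparable to $p$. 2) The noisy variables may be unbounded, may depend on the informative ones, and may form manifolds of their own. 3) A smooth function on a manifold has no evident additive structure.

### 1.1 Contribution

This paper answers both questions affirmatively for manifolds of fixed dimension, reach and size.

- *The manifold assumption implies the additive one.* Every Hölder function on the manifold is a sum of $d$-variate functions multiplied by monomials of bounded degree. The norms of the components have a sum bounded independently of $s$ (Theorem 3.1).
- *Optimal estimation in polynomial time.* Arbitrary noisy variables add exactly $\sqrt{(\log p)/l}$, up to a constant, to the minimax absolute error. An additive estimator attains this rate in polynomial time (Theorems 3.3 and 3.4).
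- *Necessity of the geometric conditions.* The interaction order must grow logarithmically with the size of the manifold (Theorem 3.3). Without a bound on the reach, $\log p$ multiplies the number of labels needed (Theorem 3.7).

### 1.2 Comparisons with the Related Works

*Regression on manifolds.* Local methods adapt to the intrinsic dimension of the whole input (Bickel & Li, 2007; Kpotufe, 2011), which here can be as large as $d+p-s$. Cloninger & Klock (2021) and Wu & Maggioni (2026) allow noise in all normal directions, within a tube narrower than the reach. The noise considered here lies along unknown coordinates and has no size limit.

*Sparse and additive models.* The minimax rate for a function of $s$ unknown variables has $s$ in its exponent (Yang & Tokdar, 2015). Sparse additive models avoid this by assuming additivity (Ravikumar et al., 2009; Raskutti et al., 2012). We derive additivity from the geometry. Kolmogorov's (1957) superposition theorem does not serve this purpose, since each of its outer functions involves every variable.

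**Table 1.** Error bounds, on the scale of the absolute or root mean square error.

| Approach | Noise allowed | Error | Time |
|---|---|---|---|
| Local methods | none | $l^{-\alpha/(2\alpha+d)}$ | polynomial |
| Wu & Maggioni | below the reach | $\tilde O(l^{-2/(4+d)})$, smoothness 2 | polynomial |
| Yang & Tokdar | irrelevant variables | $l^{-\alpha/(2\alpha+s)}+\sqrt{s\log(p/s)/l}$ | not addressed |
| Validating all masks | arbitrary variables | $l^{-\alpha/(2\alpha+d)}+\sqrt{s\log(ep/s)/l}$ | at least $\binom ps$ |
| **This paper** | arbitrary variables | $l^{-\alpha/(2\alpha+d)}+\sqrt{(\log p)/l}$ | polynomial |

*Techniques.* Several tools are borrowed. Volume sampling and its second moment bound come from linear regression (Avron & Boutsidis, 2013; Dereziński & Warmuth, 2017). Controlling a Lipschitz constant by a maximal function is classical (see Hajłasz, 1996), and averaging random extensions is in the spirit of Lee & Naor (2005). Step 1 of the algorithm is defensive forecasting (Vovk et al., 2005) with exponential weights, as in online multicalibration (Gupta et al., 2022). The query lower bound uses the orthogonality argument of Blum et al. (1994).

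## 2. Additive Models for Hidden Manifolds

This section states the model, defines the hypothesis space, and gives the algorithm.

### 2.1 Revisiting the Manifold Assumption with Noisy Variables

Fix integers $d,N\ge1$ and numbers $\tau,\alpha\in(0,1]$, all known to the learner. Call $\mathcal M\subset\mathbb R^s$ *admissible* if it is a compact $d$-dimensional $C^2$ submanifold without boundary, lies in the unit ball, has reach at least $\tau$, and is covered by $N$ balls of radius $\tau/8$. It need not be connected. For a function $g$ on a subset of a Euclidean space, write
$$[g]_\alpha=\sup_{x\ne x'}\frac{|g(x)-g(x')|}{\|x-x'\|^\alpha},\qquad \|g\|_\alpha=\sup|g|+[g]_\alpha .$$
This norm satisfies $\|gh\|_\alpha\le\|g\|_\alpha\|h\|_\alpha$.

Let $\rho$ be the law of $(X,Y)\in\mathbb R^p\times[-1,1]$, where $p>d$. Denote its marginal by $\rho_{\mathcal X}$ and its regression function by $f_\rho(x)=\mathbb E[Y\mid X=x]$. We observe independent samples $\{(x_i,y_i)\}_{i=1}^l$ and $\{x_i\}_{i=l+1}^{l+u}$, with $l\ge2$.

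**Assumption 2.1.** There are $S\subset\{1,\dots,p\}$, an admissible $\mathcal M\subset\mathbb R^S$, and $f:\mathcal M\to\mathbb R$ with $\|f\|_\alpha\le1$, such that almost surely $X_S\in\mathcal M$ and $f_\rho(X)=f(X_S)$.

Let $\mathcal P$ be the class of such laws. There is no condition on $s=|S|$, on the distribution over $\mathcal M$, or on the law of the other variables given $X_S$. The symbol $\lesssim$ hides factors that depend only on $(d,\tau,N,\alpha)$.

### 2.2 Gated Additive Hypothesis Space

The constants $m,A,B$ below depend only on $(d,\tau,N)$ and are fixed in the Appendix. Let $\pi(v)=\max\{-1,\min\{v,1\}\}$. A *clipped variable* is a function $\pi(x_j/\sigma)$, where $\sigma\in[p^{-1/2},2]$ is an integer power of two.

An *atom* $\nu$ consists of a vector $z_\nu(x)\in[-1,1]^d$ of $d$ clipped variables and a *gate* $\gamma_\nu(x)$, which is a product of at most $2m$ clipped variables. Repetitions and the empty product are allowed. The number of atoms is $K\le(1+2p^2)^{d+2m}$.

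Define $L$ by $2^L\le l^{1/(2\alpha+d)}<2^{L+1}$, and put $\varepsilon=2^{-L\alpha}$. Let $\mathcal D_k$ be the partition of $[-1,1]^d$ into $2^{kd}$ equal cubes, and set
$$\mathcal H(b)=\Big\{\sum_{k=0}^L\sum_{D\in\mathcal D_k}c_D\mathbf 1_D:\ |c_D|\le b\,2^{-k\alpha}\text{ for }D\in\mathcal D_k\Big\}.$$
Let $\mathcal H^\circ(b)$ be the finite subfamily, indexed by its coefficients, in which every $c_D\in\varepsilon\mathbb Z$. The hypothesis space is the group-sparse ball
$$\mathcal F=\Big\{\sum_\nu\gamma_\nu(x)\,h_\nu(z_\nu(x)):\ h_\nu\in\mathcal H(b_\nu),\ \sum_\nu b_\nu\le\sqrt d\,A\Big\}.$$
It is a polytope in the coefficients and does not depend on $S$ or $\mathcal M$.

### 2.3 Computing Algorithm

We may assume $u\ge l$. Otherwise, discard the labels of half of the labeled sample, which changes only constants.

**Step 1: Computing pseudo-labels.** Let $\Phi$ be the family of tests
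$$\phi(x,v)=\pm\gamma_\nu(x)\,\pi\Big(\frac{h(z_\nu(x))-v}{\varepsilon}\Big),\qquad \nu\text{ an atom},\quad h\in\mathcal H^\circ(B).$$
Put $\eta=\min\{1/2,\sqrt{\log|\Phi|/l}\}$. For $t=1,\dots,l$, define
$$R_t(\phi)=\sum_{i<t}\phi(x_i,g_i(x_i))\,(y_i-g_i(x_i)),\qquad \Gamma_t=\frac{\sum_\phi e^{\eta R_t(\phi)}\phi}{\sum_\phi e^{\eta R_t(\phi)}} .$$
Set $g_t(x)=1$ if $\Gamma_t(x,1)\ge0$. If not, set $g_t(x)=-1$ if $\Gamma_t(x,-1)\le0$. In the remaining case, bisection finds $g_t(x)\in[-1,1]$ with $|\Gamma_t(x,g_t(x))|\le1/l$. Let $\bar f=l^{-1}\sum_tg_t$.

**Step 2: Fitting the additive model on unlabeled data.** Solve the linear program
$$\hat f\in\arg\min_{g\in\mathcal F}\ \frac1l\sum_{i=l+1}^{2l}|g(x_i)-\bar f(x_i)| .$$

For the squared loss we also consider the simpler estimator
$$\tilde f\in\arg\min_{g\in\mathcal F}\ \frac1l\sum_{i=1}^l(y_i-g(x_i))^2 .$$
It suffices to solve both programs to accuracy $1/l$.

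## 3. Theoretical Assessments

This section presents the representation theorem and its computational and statistical consequences. All proofs are in the Appendix.

### 3.1 Representation Analysis

**Theorem 3.1.** There are an integer $m\le(2d/\tau)^{C_0}\log(2N)$, with $C_0$ absolute, and a number $A=A(d,\tau,N)$ with the following property. For every $s$ and every admissible $\mathcal M\subset\mathbb R^s$, there are powers of two $\sigma_j\in[s^{-1/2},2]$ such that, with $z_j=\pi(x_j/\sigma_j)$, every $\alpha$-Hölder function on $\mathcal M$ can be written as
$$f(x)=\sum_{|T|=d}\ \sum_{|J|\le2m}h_{T,J}(z_T)\prod_{j\in J}z_j,\qquad \sum_{T,J}\|h_{T,J}\|_\alpha\le A\|f\|_\alpha .$$
Here $T$ ranges over subsets and $J$ over multisets of $\{1,\dots,s\}$, and $h_{T,J}:[-1,1]^d\to\mathbb R$. The expansion has Hölder norm at most $A\|f\|_\alpha$ on the whole unit ball.

**Remark 3.2.** The content of the theorem is that $m$ and $A$ do not depend on $s$. A single variable may have slope $s^{-1/2}$ and second derivative of order one, so a fixed coordinate chart can fold within a very short distance. The proof uses a random mask of $d$ variables, which is a valid chart at each point with high probability. Averaging over the mask leaves an error with half the Hölder norm, and the construction is then repeated on that error.

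### 3.2 Computing Complexity Analysis

A statistical query algorithm with tolerance $\xi$ sees $\rho$ only through expectations of $[-1,1]$-valued functions, each returned with an adversarial error of at most $\xi$. **All lower bounds below assume $\tau\le1/8$ and $N\ge N_0(d,\tau)$.**

**Theorem 3.3.**

(a) The estimators $\hat f$ and $\tilde f$ can be computed with $\lesssim p^{O(d+m)}l^{O(1)}$ real operations.

(b) Let $k=\lfloor\frac12\log_2N\rfloor$. There is a Hölder function on an admissible manifold that is not a sum of functions of at most $k/10$ variables.

(c) For large $p$, a statistical query algorithm that reaches $L_1(\rho_{\mathcal X})$ error $1/16$ with probability at least $1/2$ for every $\rho\in\mathcal P$ needs $\gtrsim\xi^2p^{k/10}$ queries.

Thus, for fixed $d$ and $\tau$, the optimal interaction order is $\Theta(\log N)$.

### 3.3 Generalization Error Analysis

Write $\|\cdot\|_1$ for the norm of $L_1(\rho_{\mathcal X})$, and $\mathcal E(g)=\mathbb E(Y-g(X))^2$.

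**Theorem 3.4.** Let $\Delta=\min\{1,\ l^{-\alpha/(2\alpha+d)}+\sqrt{(\log p)/l}\}$. Then
$$\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_\rho\|_1\lesssim\Delta .$$
Conversely, every estimator has worst-case error $\gtrsim\Delta$, even if it knows $\rho_{\mathcal X}$.

**Theorem 3.5.** If $d>2\alpha$, then for every $\rho\in\mathcal P$,
$$\mathbb E\,\mathcal E(\tilde f)-\mathcal E(f_\rho)\lesssim l^{-2\alpha/(2\alpha+d)}+\sqrt{(\log p)/l}.$$

**Remark 3.6.** In both theorems the first term is the minimax rate of a learner who is told $S$ and $\mathcal M$. So $\hat f$ matches that learner whenever $\log p\le l^{d/(2\alpha+d)}$, and $\tilde f$ does so whenever $\log p\le l^{(d-2\alpha)/(d+2\alpha)}$. We do not claim that the second term of Theorem 3.5 is optimal. For labels in $\{\pm1\}$, Theorem 3.4 also bounds the excess classification risk of $\operatorname{sign}\hat f$.

Without noisy variables, dimension alone suffices for the intrinsic rate (Kpotufe, 2011). With them, it does not.

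**Theorem 3.7.** In Assumption 2.1, replace admissibility by the condition that $\mathcal M$ lies in the unit ball and is a smooth bi-Lipschitz image of the $d$-sphere, with a sufficiently large absolute constant. Then, for large $p$ and $\log p\le l\le\sqrt p$, every estimator has worst-case $L_1$ error
$$\gtrsim\big((\log p)/l\big)^{\alpha/(2\alpha+d)},$$
even if it knows $\rho_{\mathcal X}$.

## 4. Conclusion

On a manifold of bounded reach and size, additivity of bounded order is automatic. As a result, arbitrary noisy variables can be handled in polynomial time at the optimal statistical cost, however many informative variables there are. At fixed geometry, unlabeled data cannot improve this rate.

The results are theoretical, and the constants are far too large for practice. They concern prediction, since $S$ need not be identifiable under Assumption 2.1. Smoothness above one and the best polynomial-time squared risk for very large $p$ remain open.

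## References

- Avron, H. and Boutsidis, C. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.
- Belkin, M., Niyogi, P., and Sindhwani, V. Manifold regularization. *JMLR*, 2006.
- Bickel, P. and Li, B. Local polynomial regression on unknown manifolds. arXiv:0708.0983, 2007.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- Boissonnat, J.-D., Lieutier, A., and Wintraecken, M. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.*, 2019.
- Cloninger, A. and Klock, T. A deep network construction that adapts to intrinsic dimensionality beyond the domain. *Neural Networks*, 2021.
- Dereziński, M. and Warmuth, M. Unbiased estimates for linear regression via volume sampling. *NeurIPS*, 2017.
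- Federer, H. Curvature measures. *Trans. AMS*, 1959.
- Gupta, V., Jung, C., Noarov, G., Pai, M., and Roth, A. Online multivalid learning. *ITCS*, 2022.
- Hajłasz, P. Sobolev spaces on an arbitrary metric space. *Potential Anal.*, 1996.
- Kolmogorov, A. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
- Kpotufe, S. k-NN regression adapts to local intrinsic dimension. *NeurIPS*, 2011.
- Lee, J. and Naor, A. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
- McShane, E. Extension of range of functions. *Bull. AMS*, 1934.
- Raskutti, G., Wainwright, M., and Yu, B. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR*, 2012.
- Ravikumar, P., Lafferty, J., Liu, H., and Wasserman, L. Sparse additive models. *JRSS B*, 2009.
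- Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.
- Wu, Y. and Maggioni, M. The Manifold-Index Model. arXiv:2611.20275, 2026.
- Yang, Y. and Tokdar, S. Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.*, 2015.
- Zhang, X., Chen, H., Wang, Y., Gong, T., and Gu, B. S²MAM: Semi-supervised meta additive model for robust estimation and variable selection. arXiv:2604.19072, 2026.

## Appendix A. Proof of Theorem 3.1

In this appendix $c$ and $C$ are absolute constants.

### A.1 Preliminaries

Let $P_x$ be the orthogonal projection onto the tangent space at $x\in\mathcal M$. For all $x,y\in\mathcal M$,
$$\|(I-P_x)(y-x)\|\le\frac{\|y-x\|^2}{2\tau},\qquad \|P_x-P_y\|_{\rm op}\le\frac{\|x-y\|}{\tau}.\tag{1}$$
The first bound is Theorem 4.18 of Federer (1959). The second follows from the inequality $\sin(\vartheta/2)\le\|x-y\|/(2\tau)$ for the largest angle $\vartheta$ between the tangent spaces (Boissonnat et al., 2019). We also use McShane's (1934) theorem, followed by truncation: a real function on a subset of a Euclidean space extends to the whole space with the same $[\cdot]_\alpha$ and the same supremum norm.

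Let $a\in\mathcal M$ and $x,x'\in\mathcal M\cap B(a,\tau/4)$. By (1), $\|(I-P_a)(x-x')\|\le(\frac14+\frac14)\|x-x'\|$, so
$$\|P_a(x-x')\|\ge\tfrac12\|x-x'\|.\tag{2}$$
Comparing volumes in the tangent space gives two packing bounds.

- A $t$-separated subset of $\mathcal M\cap B(a,\tau/4)$ that lies in a ball of radius $\lambda t$ has at most $(1+4\lambda)^d$ points.
- A $t$-separated subset of $\mathcal M$ has at most $N(1+1/t)^d$ points.

### A.2 Random masks as charts

Fix $a\in\mathcal M$, and let the columns of $V\in\mathbb R^{s\times d}$ be an orthonormal basis of its tangent space. Draw a set $T$ of $d$ rows with probability $\det(V_T)^2$. These probabilities sum to one by the Cauchy–Binet formula. Define $Qw=V_T^{-1}w_T$. Then for every $w\in\mathbb R^s$,
$$\|QP_aw\|=\|P_aw\|,\qquad \mathbb E\|Qw\|^2\le d\|w\|^2.\tag{3}$$
The identity holds because $QV=I$. For the inequality, let $V^{(i)}$ be $V$ with its $i$-th column replaced by $w$. Cramer's rule, Cauchy–Binet and Hadamard's inequality give
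$$\mathbb E(Qw)_i^2\le\sum_T\det(V^{(i)}_T)^2=\det(V^{(i)\top}V^{(i)})\le\|w\|^2.$$

Put $\delta=1/(512d)$ and $r=c\tau d^{-6}$ with $c$ small. Let $U_a=\mathcal M\cap B(a,r)$.

**Lemma A.1.** There are sets $G_T\subset U_a$ such that:

1. $\mathbb P(x\notin G_T)\le\delta$ for every $x\in U_a$;
2. $\|Q(x-x')\|\ge\frac14\|x-x'\|$ for all $x,x'\in G_T$;
3. $|x_j-a_j|\le\|P_ae_j\|$ for all $x\in G_T$ and $j\in T$.

*Proof.* For $k\ge0$, let $r_k=2^{1-k}r$ and let $\mathcal N_k$ be a maximal $r_k$-separated subset of $U_a$. For $x\in U_a$, let $\omega_{x,k}$ be the probability distribution on $\mathcal N_k$ proportional to $e^{-\|y-x\|/r_k}$. Its normalizing sum is at least $e^{-1}$. By the first packing bound, with an integer $\lambda_0=Cd^2$,
$$\sum_y\omega_{x,k}(y)\frac{\|y-x\|^2}{r_k^2}\le\lambda_0^2+\sum_{\lambda\ge\lambda_0}(\lambda+1)^2(4\lambda+5)^de^{1-\lambda}\le Cd^4.\tag{4}$$
Moreover, $\omega_{x,k}\le e^2\omega_{x',k}$ whenever $\|x-x'\|\le r_k$.

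Let $W=Q(I-P_a)$, and define the maximal function
$$\beta(x)=\sup_{k\ge0}\ \frac1{r_k}\sum_y\omega_{x,k}(y)\|W(y-x)\|.$$
Split $y-x$ into its tangent and normal parts at $x$. By (4),
$$\beta(x)\le Cd^2\|WP_x\|_F+\sum_{k\ge0}\frac1{r_k}\sum_y\omega_{x,k}(y)\|W(I-P_x)(y-x)\|.$$
By (1) and (3), $\mathbb E\|WP_x\|_F\le\sqrt d\,\|(P_x-P_a)P_x\|_F\le dr/\tau$. By (1), (3) and (4), the $k$-th term of the series has mean at most $Cd^{9/2}r_k/\tau$. Hence $\mathbb E\beta(x)\le Cd^5r/\tau$. Set
$$G_T=\{x\in U_a:\ \beta(x)\le1/68,\ \|Q(x-a)\|\le1\}.$$
Markov's inequality gives $\mathbb P(x\notin G_T)\le Cd^5r/\tau+dr^2\le\delta$, which is claim 1.

For distinct $x,x'\in G_T$, choose $k$ with $r_k/2<\|x-x'\|\le r_k$. Average the inequality $\|W(x-x')\|\le\|W(y-x)\|+\|W(y-x')\|$ over $y\sim\omega_{x,k}$. This gives
$$\|W(x-x')\|\le r_k\big(\beta(x)+e^2\beta(x')\big)\le\tfrac14\|x-x'\|.$$
Since $Q=QP_a+W$, claim 2 follows from (2) and (3).

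Finally, $(x-a)_T=V_TQ(x-a)$, and row $j$ of $V$ has norm $\|P_ae_j\|$. This gives claim 3. ∎

### A.3 Scales and gates

Set
$$m=\lceil Cd^2r^{-4}\log(2N)\rceil,\qquad n=N(1+\sqrt m)^d,\qquad \theta=3m\,e^{-(m-1)r^2/16}.$$
We have $\log(270dn^2m^2)\le2\log N+C'd\sqrt m$ for an absolute $C'$. So, for $C$ large,
$$m^{-1/2}\le r/2,\qquad \theta\le\frac1{90\,dn^2m}.\tag{5}$$

Let $\mathcal A$ be a maximal $m^{-1/2}$-separated subset of $\mathcal M$, so that $|\mathcal A|\le n$. Let $\sigma_j$ be the least power of two with
$$\sigma_j\ge\max\Big\{s^{-1/2},\ \max_{a\in\mathcal A}\big(|a_j|+\|P_ae_j\|\big)\Big\}.$$
Then $\sigma_j\le2$ and $\|\sigma\|^2\le4+8n(1+d)\le20nd$.

Write $\bar x_j=\sigma_jz_j$. The map $x\mapsto\bar x$ is the projection onto a box that contains $\mathcal A$ and the origin. It is therefore 1-Lipschitz, maps the unit ball into itself, and satisfies $\|\bar x-x\|\le m^{-1/2}$ on $\mathcal M$. For $a\in\mathcal A$, define
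$$\chi_a(x)=\big(1-\|\bar x-a\|^2/4\big)^m.$$

**Lemma A.2.**

1. The function $\chi_a$ is a polynomial in $z$ of degree at most $2m$, whose coefficients have absolute sum at most $(1+20nd)^m$.
2. On the unit ball, $0\le\chi_a\le1$ and $[\chi_a]_\alpha\le2m$.
3. For every $x\in\mathcal M$ there is $a\in\mathcal A$ with $x\in U_a$ and $\chi_a(x)\ge3/4$.
4. On $\mathcal M\setminus U_a$, $\chi_a$ agrees with a function $\tilde\chi_a$ on $\mathcal M$ that satisfies $\|\tilde\chi_a\|_\alpha\le\theta$.

*Proof.* Let $q=1-\|\bar x-a\|^2/4$. Since $|a_j|\le\sigma_j$, its coefficients in $z$ have absolute sum at most $1+\|\sigma\|^2$. This gives claim 1.

On the unit ball, $q$ is 1-Lipschitz with values in $[0,1]$, and $\|x-x'\|\le2\|x-x'\|^\alpha$. This gives claim 2.

For the point $a$ nearest to $x$, we have $\|\bar x-a\|\le\|x-a\|\le m^{-1/2}$. Hence $q^m\ge(1-\frac1{4m})^m\ge\frac34$, which is claim 3.

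If $x\in\mathcal M\setminus U_a$, then $\|\bar x-a\|\ge r/2$ by (5). So claim 4 holds with $\tilde\chi_a=\min\{q,1-r^2/16\}^m$. ∎

### A.4 Exact local expansion

Put $\kappa=d\sqrt{20n}$. By (3), $\mathbb E\|Q\operatorname{diag}(\sigma)\|_F^2\le\kappa^2$.

Fix $a\in\mathcal A$ and a Hölder function $g$ on $U_a$. By claim 2 of Lemma A.1, the map $Qx\mapsto g(x)$ is well defined on $Q(G_T)$. Extend it to $H_T:\mathbb R^d\to\mathbb R$ with $[H_T]_\alpha\le4[g]_\alpha$ and $\sup|H_T|\le\sup|g|$. Take $H_T=0$ if $G_T$ is empty.

Now define $h_T^g(z_T)=H_T(Q\bar x)$, which indeed depends only on $z_T$. By claim 3 of Lemma A.1, $\bar x_T=x_T$ on $G_T$. Therefore
$$h^g_T(z_T)=g(x)\ \text{ for }x\in G_T,\qquad \|h_T^g\|_\alpha\le4\big(1+\|Q\operatorname{diag}(\sigma)\|_F\big)\|g\|_\alpha.\tag{6}$$

**Lemma A.3.** There is a function $F_a(x)=\sum_{|T|=d}h_T(z_T)$ that equals $g$ on $U_a$ and satisfies
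$$\sum_T\|h_T\|_\alpha\le8(1+\kappa)\|g\|_\alpha,\qquad \|F_a\|_\alpha\le8\sqrt d\,\|g\|_\alpha\ \text{ on }\mathbb R^s.$$

*Proof.* Let $F^{(1)}(x)=\mathbb E_T\,h_T^g(z_T)$. By (6), its components have total norm at most $4(1+\kappa)\|g\|_\alpha$. By (3), $\|F^{(1)}\|_\alpha\le4\sqrt d\|g\|_\alpha$ on $\mathbb R^s$.

Consider the residual $g_1=g-F^{(1)}$ on $U_a$. By (6), $\sup|g_1|\le2\delta\sup|g|$. For $x,x'\in U_a$, only masks with $x\notin G_T$ or $x'\notin G_T$ contribute to $g_1(x)-g_1(x')$. This event has probability at most $2\delta$. Cauchy–Schwarz and (3) give
$$|g_1(x)-g_1(x')|\le\big(2\delta+4\sqrt{2\delta d}\big)[g]_\alpha\|x-x'\|^\alpha\le\tfrac12[g]_\alpha\|x-x'\|^\alpha.$$
Thus $\|g_1\|_\alpha\le\frac12\|g\|_\alpha$. Repeat the construction on $g_1$, and sum the resulting geometric series. ∎

### A.5 Gluing

Let $Z=\sum_{a\in\mathcal A}\chi_a$. On $\mathcal M$, Lemma A.2 gives $Z\ge3/4$ and
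$$\|1/Z\|_\alpha\le\tfrac43+\tfrac{16}9\cdot2nm\le5nm.$$
Apply Lemma A.3 to $g=f/Z$ on each $U_a$, and set $F=\sum_a\chi_aF_a$. Since $g-F_a$ vanishes on $U_a$, we have on $\mathcal M$
$$f-F=\sum_a\chi_a(g-F_a)=\sum_a\tilde\chi_a(g-F_a).$$
By (5),
$$\|f-F\|_\alpha\le n\theta\cdot9\sqrt d\cdot5nm\,\|f\|_\alpha\le\tfrac12\|f\|_\alpha.$$

Expanding each $\chi_a$ in monomials puts $F$ in the required form. Its components have total norm at most $\frac A2\|f\|_\alpha$, where
$$A=240\,n^2m^2(1+\kappa)(1+20nd)^m .$$
Its Hölder norm on the unit ball is at most $n\cdot3m\cdot8\sqrt d\cdot5nm\|f\|_\alpha\le\frac A2\|f\|_\alpha$. The scales do not depend on $f$, so we can repeat the construction on $f-F$ and sum the series. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 The hypothesis space

**Lemma B.1.** If $\|h\|_\alpha\le b$ on $[-1,1]^d$, then $h$ is uniformly within $\sqrt d\,b\varepsilon$ of $\mathcal H(\sqrt d\,b)$, and within $(\sqrt d\,b+1)\varepsilon$ of $\mathcal H^\circ(\sqrt d\,b+1)$. Moreover, $\log|\Phi|\lesssim2^{Ld}+\log p$.

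*Proof.* Let $v_D$ be the value of $h$ at the center of $D$. For the second claim, round it to the nearest point of $\varepsilon\mathbb Z$. Take $c_D=v_D-v_{\mathrm{parent}(D)}$, with $c_D=v_D$ at the root. A cube in $\mathcal D_k$ has half-diagonal $\sqrt d\,2^{-k}$, and the center of its parent is one of its corners. This gives both approximations. Finally, $\log K\lesssim\log p$ and
$$\log|\mathcal H^\circ(B)|\le\sum_{k\le L}2^{kd}\log\big(1+2B\,2^{(L-k)\alpha}\big)\lesssim2^{Ld}.\qquad∎$$

By Theorem 3.1 and Lemma B.1, for each $\rho\in\mathcal P$ there is $f^*\in\mathcal F$ with
$$|f^*(X)-f_\rho(X)|\le\sqrt d\,A\varepsilon\quad\text{almost surely}.\tag{7}$$

**Lemma B.2.** For any $x_1,\dots,x_l\in\mathbb R^p$ and independent uniform signs $\zeta_i$,
$$\mathfrak R:=\frac1l\,\mathbb E\sup_{g\in\mathcal F}\sum_i\zeta_ig(x_i)\lesssim\frac1{\sqrt l}\Big(\sum_{k\le L}2^{k(d/2-\alpha)}+\sqrt{\log p}\Big).$$

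*Proof.* The supremum equals $\sqrt d\,A\max_\nu Z_\nu$, where
$$Z_\nu=\sum_{k\le L}2^{-k\alpha}\sum_{D\in\mathcal D_k}\Big|\sum_{i:\,z_\nu(x_i)\in D}\zeta_i\gamma_\nu(x_i)\Big|.$$
By Cauchy–Schwarz, $\mathbb EZ_\nu\le\sum_k2^{-k\alpha}\sqrt{2^{kd}l}$. Changing one sign changes $Z_\nu$ by at most $2/(1-2^{-\alpha})$. So $Z_\nu-\mathbb EZ_\nu$ is sub-Gaussian with variance proxy $\lesssim l$, and the maximum over atoms adds $\lesssim\sqrt{l\log K}$. ∎

### B.2 Upper bound in Theorem 3.4

*The forecasts pass every test.* The choice of $g_t$ ensures that
$$\Gamma_t(x,g_t(x))(y-g_t(x))\le2/l\quad\text{for all }y\in[-1,1].$$
Since $e^w\le1+w+w^2$ for $|w|\le1$, each round multiplies $\sum_\phi e^{\eta R_t(\phi)}$ by at most $1+2\eta/l+4\eta^2$. The family $\Phi$ is symmetric, so
$$\max_\phi|R_{l+1}(\phi)|\le5\sqrt{l\log|\Phi|}+2.\tag{8}$$
When $\eta=1/2$, (8) follows directly from $|R_{l+1}|\le2l$.

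*One combination of tests detects every error.* Put $B=1+4\sqrt d(1+10\kappa)$. For each $a\in\mathcal A$, take the functions $h_T^f$ of (6). With probability at least $0.99$ over $T$, we have $\|Q\operatorname{diag}(\sigma)\|_F\le10\kappa$. In that case Lemma B.1 gives $h_{a,T}\in\mathcal H^\circ(B)$ within $B\varepsilon$ of $h_T^f$. Otherwise set $h_{a,T}=0$. For $x\in\mathcal M$, define
$$\Psi(x,v)=\sum_{a\in\mathcal A}\chi_a(x)\ \mathbb E_T\,\pi\Big(\frac{h_{a,T}(z_T)-v}{\varepsilon}\Big),$$
where $T$ has the law associated with $a$. By Lemma A.2, $\Psi$ is a linear combination of tests whose coefficients have absolute sum at most $n(1+20nd)^m$.

Suppose that $|f(x)-v|\ge(B+1)\varepsilon$. If $x\in U_a$, the clipped term equals $\operatorname{sign}(f(x)-v)$ with probability at least $0.99-\delta\ge0.98$. The points $a$ with $x\notin U_a$ have total weight at most $n\theta\le1/90$. By claim 3 of Lemma A.2,
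$$\operatorname{sign}(f(x)-v)\,\Psi(x,v)\ge0.96\cdot\tfrac34-\tfrac1{90}\ge\tfrac12.$$
Since $|\Psi|\le n$, it follows that for all $x\in\mathcal M$ and all $v$,
$$\Psi(x,v)(f(x)-v)\ge\tfrac12|f(x)-v|-(n+1)(B+1)\varepsilon.\tag{9}$$

Regard $\Psi$ as a function on $\mathbb R^p$ through $x_S$. By (8),
$$\sum_t\Psi(x_t,g_t(x_t))(y_t-g_t(x_t))\lesssim\sqrt{l\log|\Phi|}.$$
The function $g_t$ depends only on earlier samples, so in expectation $y_t$ can be replaced by $f_\rho(x_t)$. Then convexity, (9) and Lemma B.1 give
$$\mathbb E\|\bar f-f_\rho\|_1\le\frac1l\sum_t\mathbb E\|g_t-f_\rho\|_1\lesssim\varepsilon+\sqrt{\frac{2^{Ld}+\log p}{l}}.\tag{10}$$

*The additive fit keeps the rate.* Condition on the labeled sample. Symmetrization and contraction give
$$\mathbb E\|\hat f-\bar f\|_1\le\|f^*-\bar f\|_1+2\,\mathbb E\mathfrak R+1/l.$$
By Lemma B.2, $\mathfrak R\lesssim\sqrt{(2^{Ld}+\log p)/l}$. With (7) and the triangle inequality, $\hat f$ therefore also satisfies the bound (10). Both $\varepsilon$ and $\sqrt{2^{Ld}/l}$ are at most $2l^{-\alpha/(2\alpha+d)}$. Since $\mathcal F$ is uniformly bounded, the error is $\lesssim\Delta$. ∎

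### B.3 Proof of Theorem 3.5

The squared loss is Lipschitz on the bounded range of $\mathcal F$. Symmetrization, contraction and (7) give
$$\mathbb E\,\mathcal E(\tilde f)-\mathcal E(f_\rho)\lesssim\varepsilon^2+\mathbb E\mathfrak R+1/l.$$
For $d>2\alpha$, the sum in Lemma B.2 is $\lesssim2^{L(d/2-\alpha)}\le\sqrt l\cdot l^{-2\alpha/(2\alpha+d)}$. ∎

### B.4 Proof of Theorem 3.3(a)

Both convex programs have $O(Kl)$ variables and linear constraints. It remains to compute $\Gamma_t$ without listing $\Phi$.

Fix an atom and a sign. Describe $h\in\mathcal H^\circ(B)$ by the partial sums of its coefficients along the dyadic tree. The tree has at most $2l$ nodes, and each partial sum takes $\lesssim1/\varepsilon$ values. Each constraint involves only a node and its parent. The weight $e^{\eta R_t(\phi)}$ is a product over leaves of functions of the leaf value.

Dynamic programming on the tree thus gives the total weight and the marginal of every leaf in $\lesssim l^2$ operations. These marginals determine $\Gamma_t$. Since $\Gamma_t(x,\cdot)$ is $1/\varepsilon$-Lipschitz, each bisection takes $O(\log l)$ steps. The total cost is polynomial in $K$ and $l$. ∎

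## Appendix C. Proofs of the Lower Bounds

Let $\mathbb S\subset\mathbb R^{d+1}$ be the sphere of radius $1/2$, which is admissible. Labels take values in $\{\pm1\}$, and unused variables are set to zero. For regression functions $f,f'$ bounded by $1/2$, the Kullback–Leibler divergence per sample is at most $C\,\mathbb E(f-f')^2$. Small constants $c$ may now depend on $d$.

### C.1 Lower bound in Theorem 3.4

Let $k=\lceil l^{1/(2\alpha+d)}\rceil$, and let $X_S$ be uniform on $k^d$ points of $\mathbb S$ at mutual distance $\gtrsim1/k$. Every assignment of values $\pm ck^{-\alpha}$ to these points extends to a function with $\|f\|_\alpha\le1$. Changing one sign gives total divergence at most $Cc^2lk^{-d-2\alpha}\le1$. Assouad's lemma yields error $\gtrsim k^{-\alpha}$.

Next, take $P=\lfloor p/(d+1)\rfloor$ independent blocks of variables, each uniform on $\{\pm e_1/2\}\subset\mathbb S$. Under hypothesis $i$, the set $S$ is block $i$, and $f$ is $2\lambda$ times its first coordinate. These hypotheses have mutual $L_1$ distance $\lambda$ and total divergence at most $Cl\lambda^2$. For $P\ge16$, Fano's inequality with $\lambda=c\min\{1,\sqrt{(\log P)/l}\}$ yields error $\gtrsim\lambda$. For $P<16$, the first bound dominates.

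Within each family the marginal is fixed, so knowing it does not help. ∎

### C.2 Proof of Theorem 3.3(b) and (c)

Choose a uniformly random subspace $\mathcal C\subset\mathbb F_2^k$ of dimension $\lfloor k/2\rfloor$, and a random hyperplane $\mathcal C_0\subset\mathcal C$. At most $2^{0.47k}$ nonzero words have weight at most $k/10$. Each lies in $\mathcal C$ with probability at most $2^{2-k/2}$, and likewise for $\mathcal C_0^\perp$. For large $k$ we can therefore fix a choice in which both codes have minimum distance above $k/10$. On each coset of $\mathcal C_0$, any set of at most $k/10$ bits is then uniformly distributed.

Encode bits as $\pm1/(2\sqrt k)$, and let $\mathcal M=\mathcal C\times\mathbb S$. Its components are more than $1/\sqrt{10}$ apart, so its reach exceeds $1/8$. It has at most $\sqrt N$ components, so it is admissible for $N\ge N_0$. Let $f=1/8$ over $\mathcal C_0$ and $f=-1/8$ over the other coset. Then $\|f\|_\alpha\le1$. Under the uniform law on $\mathcal M$, $f$ is orthogonal to every function of at most $k/10$ variables. This proves (b).

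For (c), let $\rho_0$ be the law of a uniform point of $\mathbb S$, $p-d-1$ uniform bits and a uniform label, all independent. A greedy choice gives $\gtrsim p^{\lfloor k/10\rfloor+1}$ sets $E$ of $k$ bit positions whose pairwise intersections have size at most $k/10$. Define $\rho_E\in\mathcal P$ by its density with respect to $\rho_0$,
$$\Lambda_E(x,y)=2^k|\mathcal C|^{-1}\mathbf 1_{\mathcal C}(x_E)\,\big(1+yf(x_E)\big).$$

For fixed $y$, this is a mixture of the two coset densities. Conditioning on $y$ and $x_{E\cap E'}$ shows that $\mathbb E_0\Lambda_E\Lambda_{E'}=1$ for $E\ne E'$. So the functions $\Lambda_E-1$ are orthogonal, with squared norms at most $2^{k+1}$. By Bessel's inequality, every $\psi$ with $|\psi|\le1$ satisfies
$$\sum_E(\mathbb E_E\psi-\mathbb E_0\psi)^2\le2^{k+1}.\tag{11}$$

Let the oracle answer $\mathbb E_0\psi$ whenever this is allowed. Fix the algorithm's random choices, and consider the run in which all $q$ answers are of this form. By (11), this is the actual run for all but $q\,2^{k+1}\xi^{-2}$ sets $E$.

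Let $g$ be the output of this run, clipped to $[-1,1]$. If its error under $\rho_E$ is at most $1/16$, then $\mathbb E_E[Yg(X)]\ge1/128$, whereas $\mathbb E_0[Yg(X)]=0$. By (11), this holds for at most $2^{k+15}$ sets. For some random choices the algorithm succeeds on half of the sets. Hence $q\gtrsim\xi^2p^{k/10}$ for large $p$. ∎

### C.3 Proof of Theorem 3.7

Let $k=\lceil(l/\log p)^{1/(2\alpha+d)}\rceil$ and $t=c/k$. Choose $k^d$ points $a_b\in\mathbb S$ at mutual distance at least $5t$, and points $a_b'\in\mathbb S$ with $\|a_b'-a_b\|=t$. Fix a smooth function $\varphi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Define
$$\psi_b(w)=\varphi(\|w-a_b\|/t)\,(w-a_b),\qquad \iota(w)=\Big(w-\sum_b\psi_b(w),\ \psi_1(w),\dots,\psi_{k^d}(w)\Big).$$

The maps $\psi_b$ have disjoint supports, so $\iota$ has an absolute Lipschitz constant. The vector $\iota(w)-\iota(w')$ has at most three nonzero blocks, and they sum to $w-w'$. So the inverse of $\iota$ is $\sqrt3$-Lipschitz. For small $c$, the manifold $\mathcal M=\iota(\mathbb S)$ lies in the unit ball. The points $\iota(a_b)$ and $\iota(a_b')$ both have leading block $a_b$, and differ only in block $b$.

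Give the input one leading block and $P=\lfloor p^{1/3}\rfloor$ candidate blocks for each $b$. This uses at most $p$ variables when $p$ is large. To sample, draw $b$ uniformly and set the leading block to $a_b$. Set the $i$-th candidate for $b$ to $\zeta_i(a_b'-a_b)$, with independent uniform $\zeta_i\in\{0,1\}$. Set all other candidates to zero.

A hypothesis selects one candidate $i_b$ for each $b$. Its set $S$ consists of the leading block and the selected candidates, and its regression function is $c\,t^\alpha\zeta_{i_b}$. Distinct values of $X_S$ are at least $t$ apart, so this function extends to $\mathcal M$ with Hölder norm at most one. All hypotheses have the same marginal.

Changing one $i_b$ gives total divergence at most $Clk^{-d}c^2t^{2\alpha}\le\frac14\log P$. Conditionally on $b$, it changes the regression function by $ct^\alpha/2$ in $L_1$. Put the uniform prior on the hypotheses, and apply Fano's inequality to each $i_b$ with the others revealed. Averaging over $b$ gives error $\gtrsim t^\alpha\gtrsim((\log p)/l)^{\alpha/(2\alpha+d)}$. ∎
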